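\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,hyperref,cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\expect}[1]{\left\langle #1 \right\rangle}
\newcommand{\reals}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lplus}{\stackrel{+}{<}}
\newcommand{\lmul}{\stackrel{\times}{<}}

\begin{document}

\title{The algorithmic second law at fine resolution, without the Markov assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithmic second law of Ebtekar and Hutter assumes a Markovian coarse-graining. We derive a substitute for this assumption from the equations of motion. Fix any $C^2$ volume-preserving system on a bounded phase space, possibly with billiard-type singularities, and coarse-grain it into hypercubes of side $\eps\to0$. We prove that a slight refinement of the present cell makes the entire coarse-grained past asymptotically independent of the next $O(\log(1/\eps))$ steps. An integral fluctuation inequality follows between any two times that are this close, with a constant independent of the system. It excludes a set of microstates of arbitrarily small measure, and evaluates the earlier entropy at resolution $\eps^{1+\eta}$, with $\eta>0$ arbitrarily small. For nonuniformly hyperbolic maps and flows, the restriction on the time interval disappears. In the same time ranges, the coarse-grained Gibbs entropy of any bounded initial density is asymptotically non-decreasing on average over resolutions. No ergodicity or mixing is assumed. For general systems, the logarithmic time interval is optimal.
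\end{abstract}

\maketitle

\section{Introduction}

The second law of thermodynamics compares a system's entropy at two arbitrary times. Liouville's theorem gives something weaker. If the initial distribution is uniform within each coarse-grained cell, then the entropy never falls below its \emph{initial} value. The argument cannot be repeated from a later time, since by then the distribution has acquired fine structure.

Ebtekar and Hutter \cite{EH} obtain a two-time second law for individual states, by applying Levin's randomness conservation \cite{Levin} to G\'acs' algorithmic entropy \cite{Gacs}. They assume that the coarse-grained trajectory is a Markov process, and verify this for multibaker maps. They leave open when a coarse-graining is approximately Markovian. Their Appendix A proposes looking for a short-term property of the microscopic dynamics that would give the second law for real reversible systems.

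We establish such a property for smooth conservative systems, in the limit of fine resolution. Let $S_\ell(x)$ be the algorithmic entropy of the hypercube of side $2^{-\ell}$ that contains the microstate $x$. Our main result, Theorem~\ref{thm:law}, says that for a fixed system, small $\eta>0$, and large $\ell$,
\[
\expect{\mathbf 1\{x_s,x_t\in G\}\;2^{S_{\ell+\lfloor\eta\ell\rfloor}(x_s)-S_\ell(x_t)}}\lmul 1.
\]
The set $G$ has Liouville measure as close to one as desired. The same $G$ serves for every initial ensemble that is uniform within cells, and the hidden constant depends only on the reference computer. The earlier time $s\ge0$ is arbitrary, and $t-s$ can be as large as any fixed multiple of $\ell$. If no Lyapunov exponent vanishes, apart from the one along a flow, then $t\ge s$ is arbitrary too.

The reason is geometric. In a very small cell, the past itinerary is insensitive to displacements along the expanding directions, while the future itinerary is sensitive only to those displacements. Hence, past and future are nearly independent. Neutral directions can spoil this, but they need more than logarithmic time to do so.

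\emph{Article outline.} \Cref{sec:background} discusses earlier work, and \Cref{sec:prelim} fixes definitions. \Cref{sec:theory} states a factorization property of phase space volumes, and derives from it a Markov property and the second law. \Cref{sec:apps} proves a version of Gibbs' $H$-theorem and lists mechanical examples. It also shows that neither the change of resolution nor the logarithmic time interval can be removed in general. \Cref{sec:discussion} discusses what remains open. The appendices prove the factorization.

\section{Background}
\label{sec:background}

Coarse-grained entropy goes back to Gibbs and the Ehrenfests \cite{Ehrenfest}. Kozlov and Treshchev \cite{KT} study its limits for small cells and long times. At a fixed resolution, it need not be monotone \cite{Pattanayak}.

Proofs of monotonicity usually assume that the coarse variables evolve autonomously. Garrido, Goldstein, and Lebowitz \cite{GGL} and De Roeck, Maes, and Neto\v cn\'y \cite{DMN} argue this way, and the assumption remains in the recent work of Ding and Cates \cite{DC}. Courbage and Nicolis \cite{CN} give abstract conditions for an exactly Markovian partition, and multibaker maps supply examples \cite{Gaspard,AV}. For dilute hard spheres, autonomy is a theorem in the Boltzmann-Grad limit \cite{Lanford,DHM}, which is a different regime from ours. For Kolmogorov systems, there are exactly monotone entropies \cite{MPC,GP}, but their coarse-graining already singles out a direction of time.

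Our geometric picture comes from smooth ergodic theory. The local product structure of volume underlies the Bernoulli property of hyperbolic systems \cite{Bowen,Pesin,CH}. The closest technical antecedent is due to Dolgopyat, Kanigowski, and Rodriguez Hertz \cite{DKR}. Using finite-time center-stable foliations, they obtain product structure at exponentially small scales even when some exponents vanish. Ben Ovadia and Rodriguez Hertz \cite{BR} likewise use exponentially small neighborhoods to suppress subexponential effects.

We need a pointwise statement about itineraries through hypercubes, with relative error tending to zero and with singularities allowed. We prove it directly, by a Lyapunov-Perron change of variables in the space of trajectories. To our knowledge, the resulting two-time entropy inequalities are new.

\section{Preliminaries}
\label{sec:prelim}

Logarithms have base $2$, and $|\cdot|$ is the Euclidean norm. Times are integers unless stated otherwise.

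\subsection{Conservative systems}

Let $\Omega\subset\reals^d$ be bounded and open, with normalized Lebesgue measure $\pi$. Let $T$ be an invertible $\pi$-preserving map, defined almost everywhere, and write $x_k:=T^kx$. We call the system \textbf{tempered} if there is a function $R:\Omega\to[1,\infty]$, with $\int\log R\,d\pi<\infty$, such that:
\begin{quote}
the ball of radius $1/R(x)$ about $x$ lies in $\Omega$, and on this ball $T$ and $T^{-1}$ are $C^2$, with first and second derivatives bounded by $R(x)$.
\end{quote}
This is a variant of the Katok-Strelcyn conditions \cite{KS}.

For the time-one map of a $C^3$ Hamiltonian on a bounded region below a regular energy level, take $R$ proportional to the inverse distance to the boundary. Every $C^2$ diffeomorphism preserving a smooth volume on a compact manifold also qualifies. Triangulate the manifold, and map the open simplices to disjoint subsets of $\reals^d$ by volume-preserving charts. Then use the inverse distance to the cuts and to their images under $T^{\pm1}$.

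By Oseledets' theorem \cite{BP}, almost every orbit has an invariant splitting $\reals^d=E^u_k\oplus E^c_k\oplus E^s_k$ at $x_k$, according to positive, zero, and negative Lyapunov exponents. Write $E^{cs}_k:=E^c_k\oplus E^s_k$.

A tempered system is a \textbf{hyperbolic map} if $E^c_0=\{0\}$ almost everywhere. It is a \textbf{hyperbolic flow} if $T=\varphi^1$ for a $\pi$-preserving flow $\varphi$ with two properties. First, on each of the balls above, $\varphi$ is generated by a $C^2$ vector field $f$, with $f$ and its first two derivatives bounded by $R(x)$, and $|f(x)|\ge1/R(x)$. Second, $f(x)$ spans $E^c_0$ almost everywhere. In either case we call the system \textbf{hyperbolic}. No uniformity is required.

\subsection{Coarse-graining}

The \textbf{cell} $X^\ell(x)$ of \textbf{level} $\ell$ is the intersection of $\Omega$ with the dyadic cube of side $2^{-\ell}$ containing $x$. We abbreviate $X_k:=X^\ell(x_k)$. An initial ensemble is \textbf{cell-uniform} if its density is constant on each cell of level $\ell$. It may be concentrated on a single cell.

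Given a rational $\eta\in(0,1/2]$, set
\[
\ell':=\ell+\lfloor\eta\ell\rfloor,\qquad
m:=\lceil\eta^2\ell\rceil,\qquad
\ell'':=\ell+\lfloor\eta^3\ell\rfloor .
\]
The \textbf{refined state} of $x$ is
\[
Z(x):=\left(X_{-m},\ldots,X_m,\;X^{\ell''}(x)\right).
\]
We identify such a label with the set of points that share it. Thus, $Z(x)\subset X^\ell(x)$. Note that $Z$ treats the two directions of time alike.

The phrase \textbf{at fine resolution} means: for all sufficiently small $\eta$, and then for all sufficiently large $\ell$. Both thresholds may depend on the system and on previously fixed data. They never depend on the times $s,t$.

\subsection{Algorithmic information theory}

Let $K(\cdot\mid z)$ be prefix complexity given a string $z$. Following \cite{Gacs,EH}, the \textbf{algorithmic entropy} of a cell or refined state $Q$ is
\[
S(Q\mid z):=K(Q\mid z)+\log\pi(Q),\qquad S_\ell(x\mid z):=S(X^\ell(x)\mid z).
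\]

As in \cite{EH}, the reference computer has access to the laws of motion. Precisely, it can evaluate to any accuracy the equilibrium probability of any finite itinerary of cells. For flows, this includes the delayed itineraries of Proposition~\ref{prop:flow}. The access is by a program given as side information when these numbers are computable, and by an oracle otherwise.

All complexities are also implicitly conditioned on $(\ell,\eta,t-s)$. Removing this condition costs at most $K(\ell,\eta,t-s)$ bits, plus a constant, in our inequalities. This corresponds to the duration term in \cite{EH}.

The symbols $\lplus$ and $\lmul$ hide additive and multiplicative constants that depend \emph{only on the reference computer}. We use the coding theorem \cite{LV}: if a fixed algorithm approximates $\nu(\cdot\mid z)\ge0$ from below, and $\sum_Q\nu(Q\mid z)\le1$, then
\begin{equation}
\label{eq:coding}
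\nu(Q\mid z)\lmul2^{-K(Q\mid z)}.
\end{equation}

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Volumes of itineraries}

Fix an integer $\tau\ge1$. It is convenient to observe distant times more finely than we need to. Let $Y_k$ be the cell of $x_k$ at level
\[
\ell_k:=\ell+\lfloor\eta\max(|k|-\tau\ell,\,0)\rfloor ,
\]
so that $Y_k$ determines $X_k$. For $a,b\ge m$, define the \textbf{past} and \textbf{future} by
\[
P:=(Y_k)_{-a\le k<-m},\qquad F:=(Y_k)_{m<k\le b}.
\]
The next two statements are proved in \Cref{sec:apxvolume,sec:apxflow}.

\begin{proposition}
\label{prop:map}
Fix a tempered system, $\tau$, and $\alpha\in(0,1)$. At fine resolution, there is a set $G$ with $\pi(x_0,\ldots,x_{\tau\ell}\in G)\ge1-\alpha$, such that the labels of every $x\in G$ satisfy
\begin{equation}
\label{eq:factor}
X^{\ell'}(x)\subset Z(x),\qquad
\left|\frac{\pi(F\mid P,Z)}{\pi(F\mid Z)}-1\right|\le\alpha ,
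\end{equation}
for all $a\ge m$ and $m\le b\le\tau\ell$. If $x\in G$ has no zero exponent, this holds for all $a,b\ge m$.
\end{proposition}

For flows, we neutralize the flow direction by a tiny random delay.

\begin{proposition}
\label{prop:flow}
Fix a hyperbolic flow, $\tau$, and $\alpha\in(0,1)$. Let $x\sim\pi$, and independently let $\theta$ be uniform on $[0,\Theta]$, where $\Theta:=2^{-\ell-\eta^3\ell/2}$. Define $F$ using $\varphi^{k+\theta}x$ in place of $x_k$. At fine resolution, there is a set of pairs $(x,\theta)$, of probability at least $1-\alpha$, on which \labelcref{eq:factor} holds for all $a,b\ge m$. Here, the probabilities in \labelcref{eq:factor} include the average over the delay.
\end{proposition}

The delay seldom changes a cell of level $\ell$. Since $R<\infty$ almost everywhere and $2^\ell\Theta\to0$, the set
\begin{equation}
\label{eq:stay}
G':=\{x:\ \varphi^\theta x\in X^\ell(x)\text{ for all }\theta\in[0,\Theta]\}
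\end{equation}
has measure tending to one as $\ell\to\infty$.

\subsection{The Markov property}

\begin{theorem}[The refined state screens off the past]
\label{thm:markov}
Fix a tempered system, $\tau$, and $\alpha>0$. At fine resolution, $X^{\ell'}(x)\subset Z(x)\subset X^\ell(x)$ outside a set of measure $\alpha$, and the variable $\Phi:=(X_1,\ldots,X_{\tau\ell})$ satisfies
\begin{equation}
\label{eq:markov}
\expect{\big\|\pi(\Phi\in\cdot\mid Z,X_0,X_{-1},X_{-2},\ldots)-\pi(\Phi\in\cdot\mid Z)\big\|_{\rm TV}}_\pi\le\alpha .
\end{equation}
For a hyperbolic map, $\Phi$ may be the entire future $(X_k)_{k\ge1}$. For a hyperbolic flow, $\Phi$ may be $X_t$ for any $t\ge1$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:map} with a tolerance $\alpha_0\le\alpha/2$. Compare the joint law $\pi(P,Z,F)$ with the conditionally independent law $\nu(P,Z,F):=\pi(P,Z)\pi(F\mid Z)$. Their total variation distance is $\expect{(1-\nu/\pi)^+}_\pi$. The integrand is at most $\alpha_0$ on $G$, and at most $1$ elsewhere. Hence, the distance is at most $2\alpha_0$.

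Passing from the $Y_k$ to the coarser $X_k$ cannot increase this distance. The distance between two laws on sequences is the supremum over finite marginals. We may therefore let $a\to\infty$, and also $b\to\infty$ for a hyperbolic map. This gives \labelcref{eq:markov}.

For flows, use Proposition~\ref{prop:flow} with $\alpha_0\le\alpha/4$. Replacing the delayed cell by $X_t$ changes each of the two laws by at most $1-\pi(G')$, uniformly in $t$.
\end{proof}

The theorem does not assert that either $X_k$ or $Z(x_k)$ is itself a Markov chain. It says that a little more resolution in the present removes the memory of the past. That is enough for the second law.

\subsection{The second law}

A \textbf{record} at time $s$ is any string $z$ that is a function of $X_0,\ldots,X_s$. It could be empty, or name the initial cell, or hold everything that a demon has seen so far.

\begin{theorem}[Algorithmic second law]
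\label{thm:law}
Fix a tempered system, $\tau$, and $\alpha\in(0,1)$. At fine resolution, there is a set $G$ with $\pi(x_0,\ldots,x_{\tau\ell}\in G)\ge1-\alpha$, such that for every cell-uniform initial ensemble, all $0\le s\le t\le s+\tau\ell$, and every record $z$ at time $s$,
\begin{equation}
\label{eq:law}
\expect{\mathbf 1\{x_s,x_t\in G\}\;2^{S_{\ell'}(x_s\mid z)-S_\ell(x_t\mid z)}}\lmul1 .
\end{equation}
If the system is hyperbolic, there is a set $G$ with $\pi(G)\ge1-\alpha$ for which \labelcref{eq:law} holds for all $0\le s\le t$.
\end{theorem}

\begin{proof}
Take $G$ from Proposition~\ref{prop:map}. Let $P,Z,F$ be the labels of the point $x_s$, with $a:=\max(s,m)$ and $b:=\max(t-s,m)$. The initial density and the record are both functions of $(P,Z)$. Hence, under the given ensemble, the law of $F$ conditional on $(P,Z)$ is the equilibrium one. The final cell $y:=X_t$ is a function of $(Z,F)$.

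First, apply \labelcref{eq:coding} to $\nu(Q\mid z):=\sum_Z\pi(Q\mid Z)2^{-K(Z\mid z)}$, where $Q$ ranges over the cells of level $\ell'$. When $Q\subset Z$, it gives $K(Q\mid z)\lplus K(Z\mid z)+\log(\pi(Z)/\pi(Q))$. Therefore, if $x_s\in G$,
\begin{equation}
\label{eq:coarsen}
S_{\ell'}(x_s\mid z)\lplus S(Z\mid z).
\end{equation}

Second, every triple of labels realized in $G$ has $\pi(F\mid P,Z)\le2\pi(F\mid Z)$. It follows that
\begin{align*}
\expect{\mathbf 1\{x_s\in G\}\,2^{S(Z\mid z)-S(y\mid z)}\;\middle|\;P,Z}
&\le2\sum_y\pi(y\mid Z)\frac{\pi(Z)}{\pi(y)}\,2^{K(Z\mid z)-K(y\mid z)}\\
&=2\cdot2^{K(Z\mid z)}\sum_y\pi(Z\mid y)\,2^{-K(y\mid z)}\lmul1 .
\end{align*}
The last step is Levin's randomness conservation argument: as a function of $Z$, the final sum satisfies the hypotheses of \labelcref{eq:coding}. Averaging over $(P,Z)$ and using \labelcref{eq:coarsen} proves \labelcref{eq:law}. For hyperbolic maps, $b$ is unrestricted.

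For hyperbolic flows, apply Proposition~\ref{prop:flow} with tolerance $\alpha/4$, and call its pairs good. The delayed final cell still has equilibrium law $\pi$. Thus, the same calculation applies to that cell, on the event that $(x_s,\theta)$ is good. Let $G$ consist of those $x\in G'$ for which $(x,\theta)$ is good with probability at least $1/2$. By Markov's inequality, $\pi(G)\ge\pi(G')-\alpha/2\ge1-\alpha$ for large $\ell$. When $x_t\in G$, the delayed cell equals $X_t$. Integrating out $\theta$ now gives \labelcref{eq:law}, at the cost of a factor $2$.
\end{proof}

For two natural kinds of initial condition, the exceptional set can be absorbed into the failure probability.

\begin{corollary}
\label{cor:tail}
Fix a tempered system, $\tau$, and $\beta\in(0,1)$. At fine resolution, for each pair of times specified below and each record $z$, with probability at least $1-\beta$,
\begin{equation}
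\label{eq:tail}
S_{\ell'}(x_s\mid z)-S_\ell(x_t\mid z)\lplus\log\frac1\beta .
\end{equation}
This holds in both of the following settings.
\begin{enumerate}
\item The initial ensemble has any density $\rho$, fixed before the resolution, and $0\le s\le t\le s+\tau\ell$. For hyperbolic systems, all $0\le s\le t$ are allowed.
\item The initial ensemble is cell-uniform and avoids a fixed family of cells of total measure at most $\beta$, and $0\le s\le t\le\tau\ell$. The family does not depend on the ensemble or on $s,t$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a cell-uniform ensemble, Markov's inequality on \labelcref{eq:law} shows that, with a suitable constant, the event that $x_s,x_t\in G$ and \labelcref{eq:tail} fails has probability at most $\beta/2$.

In the first setting, choose $\alpha$ so that sets of $\pi$-measure at most $\alpha$ have $\rho$-probability at most $\beta/8$. For large $\ell$, the cell average of $\rho$ is within $\beta/4$ of $\rho$ in total variation. The failure probability is then at most $\beta/2+\beta/4+2\beta/8$.

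In the second, take $\alpha:=\beta^2/2$. Discard the initial cells from which the probability of lying outside $G$ at some time in $[0,\tau\ell]$ exceeds $\beta/2$. Their total measure is at most $\beta$.
\end{proof}

In the second setting, we can start from a single cell and take $z=X_0$. The system then starts with essentially the least entropy that a full cube of level $\ell$ can have.

\section{Applications}
\label{sec:apps}

\subsection{Gibbs' $H$-theorem}

For an initial density $\rho$ relative to $\pi$, let $\rho_t:=\rho\circ T^{-t}$. The \textbf{coarse-grained Gibbs entropy} is
\[
H_\ell(t):=-\int\psi\left(\expect{\rho_t\mid X^\ell}\right)d\pi,\qquad\psi(u):=u\log u,
\]
where conditional expectations are taken under $\pi$. The ensemble follows the exact dynamics and is never smoothed along the way. By averaging over levels, we can use the \emph{same} resolution at both times, and the error tends to zero.

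\begin{corollary}
\label{cor:gibbs}
For every tempered system, bounded initial density $\rho$, and $\tau$,
\begin{equation}
\label{eq:gibbs}
\lim_{L\to\infty}\ \sup_{0\le s\le t\le s+\tau L}\ \frac1L\sum_{\ell=L}^{2L-1}\big(H_\ell(s)-H_\ell(t)\big)^+=0 .
\end{equation}
For hyperbolic systems, the supremum can be taken over all $0\le s\le t$.
\end{corollary}

\begin{proof}
Let $B:=\sup\rho$, fix $\alpha$, and work at fine resolution with $s<t$. The function $\rho_s$ is within $o(1)$ in $L^1$ of a $[0,B]$-valued function of $X_{-s}$, uniformly in $s$. Hence, \labelcref{eq:markov} gives
\[
\big\|\expect{\rho_s\mid X_{t-s}}-\expect{\expect{\rho_s\mid Z}\mid X_{t-s}}\big\|_1\le2B\alpha+o(1).
\]
By Jensen's inequality,
\[
\int\psi\big(\expect{\expect{\rho_s\mid Z}\mid X_{t-s}}\big)d\pi
\le\int\psi\big(\expect{\rho_s\mid Z}\big)d\pi
\le\int\psi\big(\langle\rho_s\mid Z,X^{\ell'}\rangle\big)d\pi .
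\]
The last conditional expectation equals $\langle\rho_s\mid X^{\ell'}\rangle$ outside a set of measure $\alpha$. Since $\psi$ is uniformly continuous on $[0,B]$, we conclude that $H_{\ell'}(s)\le H_\ell(t)+e(\alpha)$, where $e(\alpha)\to0$ as $\alpha\to0$.

Now, $H_\ell(s)$ is non-increasing in $\ell$, and lies in $[-\log B,0]$. In the sum $\sum_{\ell=L}^{2L-1}(H_\ell(s)-H_{\ell'}(s))$, each one-level decrement occurs at most $2\eta L$ times. The average in \labelcref{eq:gibbs} is therefore at most $2\eta\log B+e(\alpha)$ for large $L$. Both terms can be made arbitrarily small.
\end{proof}

\subsection{Mechanical systems}

The logarithmic-time results apply to any finite number of particles with a $C^3$ Hamiltonian, on a bounded region below a regular energy level. The dynamics may be integrable, chaotic, or a mixture of the two.

The all-time results apply on a compact energy shell whenever the only zero exponent is the one along the flow. Examples are geodesic flows in negative curvature and the triple linkage of Hunt and MacKay \cite{HM}.

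They also apply to a gas of sufficiently small hard balls on a flat torus, provided that the number of collisions per unit time is bounded. Burago, Ferleger, and Kononenko \cite{BFK} prove such a bound for nondegenerate semi-dispersing billiards. Fix the energy, set the total momentum to zero, and factor out translations. Sim\'anyi \cite{Simanyi} proves that the flow direction then carries the only zero exponent. The collision bound makes the time-one map and its inverse semialgebraic. By the {\L}ojasiewicz inequality, their derivatives are bounded by a power of the inverse distance to a closed semialgebraic null set. The logarithm of that distance is integrable, so the system is tempered. No rate of mixing is needed.

\subsection{Echoes}

Two examples show the limits of these results.

First, we cannot replace $\ell'$ by $\ell$ in Theorem~\ref{thm:law} and keep a universal constant. Take $N$ identical harmonic oscillators, and let $T$ rotate each phase plane by $45^\circ$. Start from any cube away from $\partial\Omega$, and let $z=X_0$. A square overlaps any translate of its $45^\circ$ rotation in at most a fraction $2(\sqrt2-1)<2^{-0.27}$ of its area. Hence, every value of $X_1$ has probability below $2^{-0.27N}$, and $K(X_1\mid z)\ge0.27N-O(1)$ with probability at least $1/2$. But $T^2$ permutes the cubes, so $K(X_2\mid z)\lplus0$. The entropy falls by an amount proportional to $N$, however fine the grid is.

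Second, the time interval cannot be lengthened for general systems. We use a skew product over a Liouville rotation, a device that goes back to Furstenberg \cite{Furstenberg}. Let $g^u$ be the geodesic flow on the unit tangent bundle $M$ of a compact hyperbolic surface.

\begin{theorem}[The logarithmic interval is optimal]
\label{thm:echo}
Let $\omega(L)\to\infty$. There are a real-analytic volume-preserving diffeomorphism of $M\times(\reals/\mathbb Z)$, integers $L_j\to\infty$, and times $0<s_j<t_j\le\omega(L_j)L_j$, with the following property. For every Lipschitz density $\rho$ that depends only on the $M$ coordinate, uniformly over $L_j\le\ell\le2L_j$,
\[
H_\ell(s_j)\to0,\qquad H_\ell(t_j)\to-\int\rho\log\rho\,d\pi .
\]
\end{theorem}

Thus, the entropy reaches its maximum, and then returns all the way to its initial value. In particular, \labelcref{eq:gibbs} can fail when $\tau$ is replaced by $\omega(L)$, however slowly $\omega$ grows.

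\begin{proof}
Use product charts. Choose an irrational $\gamma$ whose continued fraction denominators $q_j$ grow so fast that $L_j:=\lfloor e^{-q_j}q_{j+1}/j^2\rfloor$ satisfies $L_j\ge q_j$ and $\omega(L_j)\ge2j^2e^{q_j}$. Define
\[
T(y,\zeta):=(g^{h(\zeta)}y,\ \zeta+\gamma),\qquad h(\zeta):=\sum_ie^{-q_i}\cos(2\pi q_i\zeta).
\]
(In the trigonometric estimates, $\pi$ is the usual constant.) Put $t_j:=q_{j+1}$ and $s_j:=\lfloor t_j/2\rfloor$. Then, $t_j\le\omega(L_j)L_j$.

The iterate $T^k$ runs the geodesic flow for a time $h_k(\zeta):=\sum_{r=0}^{k-1}h(\zeta+r\gamma)$. This is a sum of cosines with amplitudes
\[
e^{-q_i}\,|\sin(\pi kq_i\gamma)|\,/\,|\sin(\pi q_i\gamma)| .
\]
The distance from $q_i\gamma$ to the nearest integer lies between $1/(2q_{i+1})$ and $1/q_{i+1}$. For $k\le t_j$, the terms with $i>j$ total at most $q_{j+1}\sum_{i>j}e^{-q_i}\to0$.

At $k=t_j$, the terms with $i\le j$ total $O(q_{j+1}/q_{j+2})\to0$. Also, $t_j\gamma\to0$ modulo $1$. Thus, $T^{t_j}$ tends uniformly to the identity, which gives the second limit.

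At $k=s_j$, the terms with $i<j$ total at most $q_j\le L_j$, while the $j$'th amplitude is at least $j^2L_j/7$. Therefore, $|h_{s_j}(\zeta)|\ge(j/7-2)L_j$ outside a set of $\zeta$ of measure $O(1/j)$. The geodesic flow mixes exponentially \cite{Ratner}: correlations of Lipschitz functions at time $u$ are at most $Ce^{-c|u|}$ times the product of their Lipschitz norms. Any function on $M$ that is bounded by $1$ and constant on cells of level $\ell$ is within $o(1)$ in $L^1$ of a function with Lipschitz norm $2^{O(L_j)}$. Testing against these functions for each $\zeta$, we find that $\langle\rho_{s_j}\mid X^\ell\rangle\to1$ in $L^1$. This gives the first limit.
\end{proof}

\section{Discussion}
\label{sec:discussion}

At fine resolution, smoothness and Liouville's theorem supply as much of the Markov property as the second law needs. They do so over logarithmic intervals in general, and over all intervals in the presence of hyperbolicity. The hypercubes and the refined state are both symmetric in time. The asymmetry enters the proof of Theorem~\ref{thm:law} at one point, where the initial density and the record are required to be functions of the past.

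Two limitations deserve emphasis. The system is fixed before the resolution, and Oseledets' theorem gives no bound on how fine the resolution must be. Thus, although our constants are independent of the particle number, we have not proved a second law at a prescribed resolution in the thermodynamic limit. Also, the exceptional set is small in Liouville measure, but a specially chosen initial cell might lie inside it. Both problems call for quantitative control of finite-time Lyapunov exponents, which is the only place where our thresholds are ineffective for a given $R$ and its Birkhoff averages.

\appendix

\section{Factorization of volumes}
\label{sec:apxvolume}

Here, $c$ denotes constants that depend only on $d,\eta,\tau$. Set
\[
n:=\tau\ell,\quad\eps:=2^{-\ell},\quad\eps_k:=2^{-\ell_k},\quad
\sigma:=\frac{\eta^3}{100(1+\tau)},\quad W_k:=2^{\sigma(\ell+|k|)},\quad w:=W_n=2^{\eta^3\ell/100}.
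\]
For $k\ne0$, let $C_k$ be the closed cube of level $\ell_k$ containing $x_k$, translated by $-x_k$. Define $C_0$ likewise at level $\ell''$. Its side lies between $\eps w^{-100}$ and $2\eps w^{-100}$. Let $r_k$ be the side of $C_k$ divided by $W_k$, and let $A_{jk}:=DT^{j-k}(x_k)$.

Call $x$ \textbf{regular} if the following hold for all integers $j,k$.
\begin{enumerate}
\item[(R1)] $R(x_k)\le W_k$, and the Oseledets projections onto $E^u_k,E^c_k,E^s_k,E^{cs}_k$ have norm at most $W_k$.
\item[(R2)] $|A_{jk}v|\le W_jW_k2^{-2\eta|j-k|}|v|$ if $v\in E^u_k$ and $j\le k$, or if $v\in E^s_k$ and $j\ge k$. Moreover, $|A_{jk}v|\le W_jW_k|v|$ if $v\in E^{cs}_k$ and $j\ge k$.
\item[(R3)] $C_k$ contains the ball of radius $r_k$ about $0$.
\item[(R4)] $\prod_{|i|\le m}R(x_i)\le2^{\eta\ell/2}$.
\end{enumerate}

Let $\lambda(x)$ be the smallest absolute value of a nonzero exponent, or $\infty$ if there is none. Let $\Lambda(x)$ be the Birkhoff average of $\log R$. The sets $\Omega_\eta:=\{\lambda>2\eta,\ 4\eta\Lambda<1\}$ increase to full measure as $\eta\to0$.

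\begin{lemma}
\label{lem:regular}
For almost every $x\in\Omega_\eta$ and all sufficiently large $\ell$, the points $x_0,\ldots,x_n$ are regular. This remains true if $\sigma$ is replaced by any smaller positive number.
\end{lemma}

\begin{proof}
Along almost every orbit, $R(x_k)$ and the norms of the Oseledets projections are $2^{o(|k|)}$. Also, $|A_{k0}v|=2^{\chi k+o(|k|)}|v|$ uniformly on the Oseledets subspace of exponent $\chi$ \cite{BP}. Hence, (R1) and (R2) hold at $x$ with $W_k$ replaced by $C(x)2^{\sigma|k|/(2\tau)}$. Shifting the indices by $s\le n$ multiplies this bound by at most $2^{\sigma\ell/2}$. This gives (R1) and (R2) at $x_s$ for large $\ell$.

By Birkhoff's theorem, $\sum_{|i|\le m}\log R(x_{s+i})=2\eta^2\ell\Lambda(x)+o(\ell)$ uniformly in $0\le s\le n$. This gives (R4).

By invariance of $\pi$, (R3) fails for a given $(\ell,s,k)$ with probability $O(1/W_k)$. The sum over $\ell\ge1$, $0\le s\le\tau\ell$, and $k\in\mathbb Z$ converges. The Borel-Cantelli lemma completes the proof.
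\end{proof}

The next lemma replaces a nonlinear constraint by a linear one. Integrals against Dirac's $\delta$ have their usual meaning, given by the coarea formula.

\begin{lemma}
\label{lem:linear}
Let $C\subset\reals^p$ be compact and convex, and contain the unit ball of a norm $\|\cdot\|$. Let $\mathsf L:\reals^p\to\reals^q$ be linear with right inverse $\Gamma$, and let $\mathsf N:C\to\reals^q$ be $C^1$. Suppose that $\Gamma\mathsf N$ is a finite sum of $C^1$ maps $g_k$, such that on $C$,
\[
\|g_k\|\le\kappa_k,\qquad\|Dg_k\|\le\kappa_k,\qquad\operatorname{rank}Dg_k\le d,\qquad\kappa:=\sum_k\kappa_k\le\tfrac12 .
\]
Then, with an absolute implied constant,
\[
\int_C\delta(\mathsf Lu-\mathsf N(u))\,du=e^{O((d+p-q)\kappa)}\int_C\delta(\mathsf Lu)\,du .
\]
\end{lemma}

\begin{proof}
Let $\Psi(u):=u-\Gamma\mathsf N(u)$, so that $\mathsf L\Psi=\mathsf L-\mathsf N$. Since $\Gamma\mathsf N$ is a contraction, $\Psi$ is injective. Moreover,
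\[
(1-\kappa)C\subset\Psi(C)\subset(1+\kappa)C .
\]
The second inclusion follows from convexity. For the first, if $v\in(1-\kappa)C$, then $u\mapsto v+\Gamma\mathsf N(u)$ is a contraction of $C$ into itself, and so has a fixed point.

Write $D:=\sum_kDg_k$. Each matrix $D^{i-1}Dg_k$ has at most $d$ nonzero eigenvalues, all of modulus at most $\kappa^{i-1}\kappa_k$. Hence, $|\operatorname{tr}D^i|\le d\kappa^i$, and $|\ln\det(I-D)|\le2d\kappa$. Now change variables by $\Psi$, and note that dilating $C$ by $r$ multiplies $\int_C\delta(\mathsf Lu)\,du$ by $r^{p-q}$.
\end{proof}

\begin{lemma}
\label{lem:product}
Let $\reals^p=U\oplus V$, and let $\Pi_V$ be the projection onto $V$ along $U$. Let $\mathcal A,\mathcal B$ be closed convex sets containing $0$, and $0<\xi\le1$. If $\pm(\mathcal B\cap U)\subset\xi\mathcal A$ and $\pm\Pi_V\mathcal A\subset\xi\mathcal B$, then
\[
\vol(\mathcal A\cap\mathcal B)=e^{O(p\xi)}\,J\,\vol_U(\mathcal B\cap U)\,\vol_V(\mathcal A\cap V),
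\]
where $J$ depends only on $U,V$. A zero-dimensional volume counts as $1$.
\end{lemma}

\begin{proof}
If $u\in\mathcal B\cap U$ and $v\in\mathcal A\cap V$, then $u+v$ lies in both $(1+\xi)\mathcal A$ and $(1+\xi)\mathcal B$. Conversely, write $y\in\mathcal A\cap\mathcal B$ as $u+v$ with $u\in U$ and $v\in V$. Then $u=y-v\in(1+\xi)\mathcal B$. Hence, $-u\in2\xi\mathcal A$, and $v=y-u\in(1+2\xi)\mathcal A$. Thus, $\mathcal A\cap\mathcal B$ lies between the dilates of $(\mathcal B\cap U)+(\mathcal A\cap V)$ by $(1+\xi)^{-1}$ and $1+2\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:map}]
Take $\eta$ so small that $\pi(\Omega_\eta)>1-\alpha$, and let $G$ be the set of regular points. Lemma~\ref{lem:regular} gives the bound on its measure. Fix $x\in G$. All estimates below are for large $\ell$, and are uniform in $x,a,b$.

\emph{Step 1: containment.} Let $y\in X^{\ell'}(x)$, so that $|y-x|\le2\sqrt d\,\eps2^{-\eta\ell}$. By induction and (R4), for $|k|\le m$,
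\[
|T^ky-x_k|\le2\sqrt d\,\eps2^{-\eta\ell/2}<\eps/w .
\]
By (R1), the iterates stay in the balls where the derivative bounds apply. By (R3), they stay in the cells $X_k$ for $0<|k|\le m$. Since $\ell'\ge\ell''$, we conclude that $y\in Z(x)$.

\emph{Step 2: linearization.} Let
\[
p(a,b):=\pi\{y:\ T^ky-x_k\in C_k\text{ for }-a\le k\le b\}.
\]
The ratio in \labelcref{eq:factor} equals
\begin{equation}
\label{eq:ratio}
\frac{p(a,b)\,p(m,m)}{p(a,m)\,p(m,b)} .
\end{equation}
Consider sequences $u=(u_k)_{-a\le k\le b}$ in $C:=\prod_kC_k$, with the norm $\|u\|:=\max_k|u_k|/r_k$. By (R3), $C$ contains the unit ball. For $-a\le k<b$, define
\[
(\mathsf Lu)_k:=u_{k+1}-A_{k+1,k}u_k,\qquad
\mathsf N_k(u):=T(x_k+u_k)-x_{k+1}-A_{k+1,k}u_k .
\]
Since $\sqrt d\,\eps_k<1/W_k$, Taylor's theorem and (R1) give, on $C$,
\begin{equation}
\label{eq:taylor}
|\mathsf N_k(u)|\le dW_k\eps_k^2,\qquad|D\mathsf N_k(u)v|\le dW_k\eps_k^2\|v\| .
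\end{equation}
Integrating successively over $u_b,\ldots,u_{-a+1}$, and using invariance of $\pi$, we have
\[
\vol(\Omega)\,p(a,b)=\int_C\delta(\mathsf Lu-\mathsf N(u))\,du .
\]

To construct a right inverse of $\mathsf L$, split a vector $e$ at step $k$ as $e^u+e^{cs}\in E^u_{k+1}\oplus E^{cs}_{k+1}$, and set
\[
(\Gamma_ke)_j:=\begin{cases}A_{j,k+1}e^{cs}&\text{if }j>k,\\-A_{j,k+1}e^u&\text{if }j\le k.\end{cases}
\]
Then $\mathsf L\Gamma_ke$ equals $e$ at step $k$, and vanishes at the other steps. We claim that
\begin{equation}
\label{eq:green}
\|\Gamma_ke\|\le c\,w^{102}W_k^4\,|e|/\eps_k .
\end{equation}
Since $1/r_j\le w^{100}W_j/\eps_j$, conditions (R1) and (R2) give
\[
\frac{|(\Gamma_ke)_j|}{r_j}\le w^{100}W_{k+1}^2\,\frac{W_j^2}{\eps_j}\,|e| .
\]
This bound gains a factor $2^{-2\eta|j-k-1|}$ if $j\le k$, or if $x$ has no zero exponent. In those cases, \labelcref{eq:green} follows from $W_j\le W_k2^{\sigma|j-k|}$, $\eps_j\ge\eps_k2^{-\eta|j-k|-1}$, and $2\sigma\le\eta$. In the remaining case, $k<j\le b\le n$. Then $W_j\le wW_k$ and $\eps_j\ge\eps_k$, and \labelcref{eq:green} follows again.

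By \labelcref{eq:taylor,eq:green}, the maps $g_k:=\Gamma_k\mathsf N_k$ obey the bounds of Lemma~\ref{lem:linear} with $\kappa_k=cw^{102}W_k^5\eps_k$. These numbers are bounded by a decaying geometric sequence for $|k|>n$, because $5\sigma<\eta$. Therefore,
\[
\kappa\le c\,n\,w^{107}\eps=c\,\tau\ell\,2^{(1.07\eta^3-1)\ell}\to0 .
\]
Solutions of $\mathsf Lu=0$ have the form $u_k=A_{k0}v$, and $|\det A_{k0}|=1$. Thus, Lemma~\ref{lem:linear} yields
\[
\vol(\Omega)\,p(a,b)=(1+o(1))\vol(\mathcal A_a\cap\mathcal B_b),
\]
where
\[
\mathcal A_a:=\{v:A_{k0}v\in C_k\text{ for }-a\le k\le0\},\qquad
\mathcal B_b:=\{v:A_{k0}v\in C_k\text{ for }0<k\le b\}.
\]

\emph{Step 3: product structure.} Suppose $|v|\le\eps w^{-3}$. By (R2),
\begin{equation}
\label{eq:wide}
|A_{k0}v|\le r_k\quad\text{if}\quad
\begin{cases}v\in E^u_0\text{ and }k<0,\text{ or}\\ v\in E^{cs}_0\text{ and }0<k\le n,\text{ or}\\ v\in E^s_0\text{ and }k>0.\end{cases}
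\end{equation}
The first and third cases use $W_k\le w2^{\sigma|k|}$ and $\eps_k\ge\eps2^{-\eta|k|}$. Consequently, $\mathcal B_b$ contains the ball of radius $\eps w^{-3}$ in $E^{cs}_0$. Since $r_0\ge\eps w^{-101}$, the set $\mathcal A_a$ contains the ball of radius $\eps w^{-101}$ in $E^u_0$.

In the other direction, the constraint at time $m$ shows that every $v\in\mathcal B_b\cap E^u_0$ satisfies
\begin{equation}
\label{eq:thin}
|v|\le w^2\,2^{-2\eta m}\sqrt d\,\eps\le\sqrt d\,\eps w^{-198}.
\end{equation}
The constraint at time $0$ shows that every $v\in\mathcal A_a$ has $|v^{cs}|\le2\sqrt d\,\eps w^{-99}$.

Hence, Lemma~\ref{lem:product} applies with $U=E^u_0$, $V=E^{cs}_0$, and $\xi=1/w$. Up to a factor $1+o(1)$, it expresses $p(a,b)$ as a function of $a$ times a function of $b$. These functions cancel in \labelcref{eq:ratio}, which is therefore $1+o(1)$.
\end{proof}

\section{Hyperbolic flows}
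\label{sec:apxflow}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Keep the notation of \Cref{sec:apxvolume}, so that $\Theta=\eps w^{-50}$. The \textbf{delayed orbit} of $(x,\theta)$ consists of $x_k$ for $k\le m$, and $\varphi^\theta x_k$ for $k>m$. Its step from $m$ to $m+1$ is $T\circ\varphi^\theta$, and all its other steps are $T$. Define $C_k$, $A_{jk}$, and the splitting along this orbit. Let $f_k$ be the vector field at its $k$'th point, so that $A_{jk}f_k=f_j$.

Call $(x,\theta)$ good if the delayed orbit satisfies (R1)--(R4), and $\theta$ is at least $\Theta/w$ from both ends of $[0,\Theta]$. For (R1)--(R4), it suffices almost surely that $x$ and $\varphi^\theta x$ are both regular with $\sigma/4$ in place of $\sigma$. Indeed, $D\varphi^\theta(x_m)$ preserves the Oseledets splitting, and both it and its inverse have norm at most $2$. Joining the two estimates (R2) at time $m$ costs a factor of at most $2\cdot2^{\sigma\ell}$. Restoring $\sigma$ gains at least $2^{3\sigma\ell/2}$. Both $x$ and $\varphi^\theta x$ have law $\pi$, so by Lemma~\ref{lem:regular}, good pairs have probability at least $1-\alpha$ at fine resolution.

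Fix a good pair. Step 1 is unchanged. Let $p(a,b)$ be the probability that the delayed orbit of an independent pair $(x',\theta')$ visits the same cubes at times $-a,\ldots,b$. We must again estimate \labelcref{eq:ratio}.

In Step 2, add the coordinate $\vartheta:=\theta'-\theta\in I:=[-\theta,\Theta-\theta]$, with weight $\Theta/w=\eps w^{-51}$ in the norm. The equation at step $m$, when present, becomes
\[
u_{m+1}-A_{m+1,m}u_m-\vartheta f_{m+1}=\mathsf N_m(u_m,\vartheta).
\]
The map $(u_m,\vartheta)\mapsto T\varphi^{\theta+\vartheta}(x_m+u_m)$ has second derivative at most $cw^3$. Thus, \labelcref{eq:taylor} holds at this step with $cw^3$ in place of $W_m$.

Define $\Gamma_k$ as before on the stable and unstable components of $e$, with $\vartheta=0$. Both now have the decaying bound. The central component is $\mu f_{k+1}$, where $|\mu|\le W_{k+1}^2|e|$. For it, set
\[
\vartheta:=-\mu,\qquad
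u_j:=\begin{cases}\mu f_j&\text{if }k<j\le m,\\-\mu f_j&\text{if }m<j\le k,\\0&\text{otherwise}.\end{cases}
\]
This produces $\mu f_{k+1}$ at step $k$, and zero at every other step. For the indices $j$ involved, $|f_j|\le W_j\le wW_k$ and $\eps_j\ge\eps_k$. Hence, \labelcref{eq:green} holds with no restriction on $b$, and $\kappa\le cnw^{109}\eps\to0$. Lemma~\ref{lem:linear} gives
\[
\Theta\vol(\Omega)\,p(a,b)=(1+o(1))\vol(\mathcal A\cap\mathcal B),
\]
where $\mathcal A:=\mathcal A_a\times\reals$ and
\[
\mathcal B:=\{(v,\vartheta)\in\mathcal B_m\times I:\ A_{k0}(v+\vartheta f_0)\in C_k\text{ for }m<k\le b\}.
\]

In Step 3, use the splitting
\[
U:=E^u_0\times\reals,\qquad V:=\{(v^s+\mu f_0,\,-\mu):\ v^s\in E^s_0,\ \mu\in\reals\}.
\]
By \labelcref{eq:thin}, $\pm(\mathcal B\cap U)\subset w^{-1}\mathcal A$. If $(v,\vartheta)\in\mathcal A$ and $v=v^u+v^s+\mu f_0$, then its projection onto $V$ is $(v^{cs},-\mu)$. All of $|v^{cs}|,|v^s|,|\mu|$ are at most $2\sqrt d\,\eps w^{-98}$. After multiplication by $\pm w$, this projection lies in $\mathcal B$. Indeed, its last coordinate lies in $I$, its constraints up to time $m$ involve only $v^{cs}$, and its later constraints involve only $v^s$. These constraints hold by \labelcref{eq:wide}.

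Lemma~\ref{lem:product} therefore applies with $\xi=1/w$. Since $\mathcal A$ depends only on $a$, and $\mathcal B$ only on $b$, the ratio \labelcref{eq:ratio} is $1+o(1)$, uniformly in $a,b\ge m$.
\end{proof}

\end{document}
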